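# Local likelihood for mixed-effects dynamic block models of any size: minimax rates and asymptotic normality in sparse networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Replicated dynamic networks, such as the brain connectivity sequences of several subjects, tend to be large and sparse. Li, von Sachs and Pircalabelu (2026) describe them by a mixed-effects degree-corrected stochastic block model. They prove consistency and asymptotic normality of a local likelihood estimator for a fixed number of nodes and bounded parameters. We extend both results to any number of nodes, and to any sparsity down to a bounded expected number of edges per network. The degree parameters are estimated consistently, uniformly over nodes, under a condition that is also necessary. Large networks reveal a new variance term, which can make the original estimator suboptimal. A local polynomial version removes it and attains the minimax rate. For growing networks, inference on the degree parameters remains valid under non-Gaussian, arbitrarily dependent subject effects.

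**Keywords:** Replicated dynamic networks; Degree heterogeneity; Marginal likelihood; Sparsity; Minimax rate.

## 1 Introduction

Functional imaging studies record a sequence of networks for each of several subjects. The nodes form communities, some nodes act as hubs, and overall connectivity differs between subjects. Zhang et al. (2020) captured the first and third features by a mixed-effects block model. Li, von Sachs and Pircalabelu (2026), henceforth LSP, added time-varying degree parameters. For $M$ subjects, $T$ time points and bandwidth $h$, their Theorems 1 and 2 give the rate $h^2+(MTh)^{-1/2}$ and a normal limit.

Those theorems fix the number of nodes $n$, exclude sparsity, assume a nonsingular information matrix, and use independence of the subject effects over time. The accompanying application has 360 nodes and 34 subjects. It is therefore natural to ask what happens when $n$ grows and the edge density $\rho$ vanishes.

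Related work covers parts of this question. Du et al. (2023) study a directed time-varying $\beta$-model without random effects. Their bound is uniform in time, but at density $\rho$ it has order $\rho^{-3}[\{\log(Tnh)/(Tnh)\}^{1/2}+h^2]$ and requires $Thn\rho^{12}\to\infty$. Jiang et al. (2022) and Gao et al. (2026) find separate within-cluster and between-cluster rates in mixed models with a fixed number of parameters. Cui and Xu (2026) treat marginal likelihood in growing dimension, for a broad class of latent variable models with unspecified latent law. They assume bounded parameters, independent latent variables, and polynomially comparable numbers of subjects and responses. Their rates carry subpolynomial factors and a Laplace approximation error.

In this paper we analyse the global maximiser of the exact local marginal likelihood, for fixed or growing $n$ and $n^{-2}\le\rho\le1$. The only further condition involving the network size that consistency needs is $MThn\rho/\log n\to\infty$. We obtain three different rates, normal limits, minimax lower bounds, and confidence intervals that tolerate dependent effects. The main tool is a set of derivative bounds that hold for every $n$ and $\rho$ and replace the Laplace approximation.

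Several ingredients are classical. Conditioning on totals to remove subject effects goes back to Rasch (1960). Lemma S1 is a nonasymptotic form of approximations due to Hájek (1964). Local polynomial likelihood is studied by Fan et al. (1998), and its advantage here parallels the design adaptivity found by Fan (1992).

Section 2 presents the model, Section 3 the results and Section 4 a discussion. All proofs are in the Supplementary Material below.

**Notations.** Dyads are written $e=\{i,j\}$, and $N=n(n-1)/2$. For an array $v=(v_e)$, $\langle v\rangle$ is its average, $\langle v\rangle_i$ its average over the dyads containing $i$, and $\|v\|_r=\langle|v|^r\rangle^{1/r}$. The Euclidean norm is $|\cdot|$. The relations $\lesssim$ and $\asymp$ hold up to constants free of $n,\rho,M,T,h$; for matrices they refer to the positive semidefinite order.

## 2 Mixed-effects degree-corrected stochastic block models

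There are $n\ge3$ nodes with known labels $c_i\in\{1,\dots,G\}$, and every community has at least two nodes. Subject $m$ is observed at the times $u^s=s/T$, $s=1,\dots,T$. Given all the effects $\omega_m(u^s)$, the edges are independent, and

$$\operatorname{logit}\mathbb P\{A_{m,ij}(u^s)=1\mid\omega\}=\Theta_{ij}(u^s)+\omega_m(u^s),\qquad \Theta_{ij}=\theta_i+\theta_j+Z_{c_ic_j}.\tag{1}$$

The matrix $Z$ is symmetric and $\theta$ sums to zero in each community. Let $\ell(\xi;A)$ be the log-likelihood of one network after integrating out an $\mathcal N(0,\sigma^2)$ effect, where $\xi$ collects $\theta$, $Z$ and $\sigma^2$.

To describe sparsity, take $\rho\in[n^{-2},1]$ and put $\lambda=N\rho\ge1/3$. We use the coordinates

$$\Theta_e=\log\rho+\eta_e+\mu,\qquad\langle\eta\rangle=0,\qquad\gamma=(\mu,\sigma^2),\qquad\xi=(\eta,\gamma).$$

Thus $\eta$ ranges over a linear space $\mathcal V$. A set of parameters is *bounded* if $\|\eta\|_\infty+|\mu|+|\log\sigma^2|$ is bounded on it. For a direction $d=(v,g)$ in these coordinates, put

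$$\|d\|_\lambda^2=\lambda\|v\|_2^2+|g|^2,\qquad\|d\|_1=\|v\|_1+|g|,\qquad\|d\|_\infty=\|v\|_\infty+|g|.$$

**Proposition 1 (Identifiability).** *The law $\mathbb P_\xi$ of one network determines $\xi$. On bounded sets, the Fisher information and the Kullback–Leibler divergence satisfy*

$$I_\xi(d,d)\asymp\|d\|_\lambda^2\quad(d\in\mathcal V\times\mathbb R^2),\qquad \mathrm{KL}(\mathbb P_{\eta,\gamma},\mathbb P_{\eta,\gamma'})\gtrsim|\gamma-\gamma'|^2.$$

In particular, the nonsingularity required in Assumption 1(vi) of LSP holds automatically.

## 3 Estimation

### 3.1 Local likelihood estimation

Fix a degree $p\ge0$ and a target time $u$. Index the networks in the kernel window by $k=(m,s)$. Put $t_k=(u^s-u)/h$, and take weights $w_k\propto K(t_k)$ with sum one. We maximise

$$\mathcal L(\xi)=\sum_kw_k\,\ell\{\xi(t_k);A_k\}\tag{2}$$

over polynomials $\xi(t)$ of degree at most $p$ whose variance component maps $[-1,1]$ into a fixed interval $[\underline\sigma^2,\overline\sigma^2]\subset(0,\infty)$. The estimate is the value of the maximiser $\tilde\xi$ at $t=0$. No bound is placed on $\theta$ or $Z$, so $\rho$ need not be known. For $p=0$, (2) is the criterion of LSP.

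Put $q=\max(2,p+1)$, $L=MTh$ and $D=Ln\rho$. Limits are taken as $T\to\infty$. The quantities $n,\rho,M,h,u$, the labels and the true curves may all depend on $T$, while $a_0$ is a fixed large constant.

**Assumption 1.**

(i) $G$ is fixed and each community has at least $n/a_0$ nodes.

(ii) The functions $\theta_i$ and $Z_{ll'}-\log\rho$ have $C^q[0,1]$ norm at most $a_0$.

(iii) $K$ is an even, Riemann integrable probability density on $[-1,1]$. If $p\ge1$, then $u\in[0,1]$ is arbitrary. If $p=0$, then $u$ is a grid point in $(h,1-h)$.

(iv) $h\to0$, $Th\to\infty$ and $D/\log n\to\infty$.

**Assumption 2.** The effects $\omega_m(u^s)\sim\mathcal N(0,\sigma^2(u^s))$ are independent. The function $\sigma^2$ has $C^q$ norm at most $a_0$ and takes values in $[\underline\sigma^2+a_0^{-1},\overline\sigma^2-a_0^{-1}]$.

Here $D$ is the order of a node's degree pooled over the window. In a single network almost all nodes may be isolated.

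We consider three types of target $\varphi$. They differ in the information $\iota_\varphi$ supplied by one network.

| Type | Target | $\iota_\varphi$ |
|---|---|---|
| Degree | $\theta_i$ | $n\rho$ |
| Contrast | $Z_{l_1l_2}-Z_{l_3l_4}$, for two different blocks | $n^2\rho$ |
| Global | $Z_{ll'}$ or $\sigma^2$ | $1$ |

Write $\tilde\varphi$ for the estimate and $s_\varphi=(L\iota_\varphi)^{-1/2}$. The smoothing error is

$$b=h^2+hL^{-1/2}\quad(p=0),\qquad b=h^{p+1}\quad(p\ge1).$$

**Theorem 1 (Consistency).** *Under Assumptions 1 and 2, the maximum of (2) is attained with probability tending to one. Every maximiser satisfies*

$$\max_i|\tilde\theta_i-\theta_i(u)|=O_p\Big(b+\sqrt{\frac{\log n}{MThn\rho}}\Big),\qquad \tilde\varphi-\varphi(u)=O_p(b+s_\varphi+D^{-1}).$$

For fixed $n$ and $p=0$ this is the rate of LSP. The term $D^{-1}$ bounds the effect of estimating $n$ degree parameters. It is always negligible for a degree target. It is $O(s_\varphi)$ for a contrast if $L\rho\gtrsim1$, and for a global target if $L(n\rho)^2\gtrsim1$.

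Let $\xi^0(t)$ be the Taylor polynomial of degree $p$ of the true curve $t\mapsto\xi(u+ht)$. Put $U=\nabla\mathcal L(\xi^0)$ and $J=-\mathbb E\nabla^2\mathcal L(\xi^0)$. Regarding $\varphi$ as a linear functional of polynomial directions evaluated at $t=0$, define

$$a=J^{-1}\varphi,\qquad B_\varphi=\mathbb E\,U(a),\qquad\Sigma_\varphi=\operatorname{Var}U(a).$$

These are the usual smoothing bias and sandwich variance.

**Theorem 2 (Asymptotic normality).** *Under Assumptions 1 and 2, $J$ is eventually invertible, $B_\varphi=O(h^q)$, and $s_\varphi^2\lesssim\Sigma_\varphi\lesssim s_\varphi^2+h^{2p+2}/L$. If $b^2=O(\Sigma_\varphi)$ and $D^{-2}=o(\Sigma_\varphi)$, then*

$$\Sigma_\varphi^{-1/2}\{\tilde\varphi-\varphi(u)-B_\varphi\}\rightsquigarrow\mathcal N(0,1).$$

*Finitely many such statistics are jointly asymptotically normal whenever the correlation matrix of the corresponding variables $U(a)$ converges.*

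For a degree target, $D^{-2}=o(\Sigma_\varphi)$ is automatic. For fixed $n$ and $p=0$, the two conditions reduce to $MTh^5=O(1)$, as in LSP. In sparse networks the variance is explicit. Let $\nu_{j2}=\int t^jK^2(t)\,dt$, and let $\bar d_i$ be the expected degree of node $i$ at time $u$.

**Corollary 1.** *Let Assumptions 1 and 2 hold, with $\rho\to0$, $n^2\rho\to\infty$ and $h<u<1-h$. If $p=0$, then*

$$\Sigma_{\theta_i}=\frac{\nu_{02}}{L\bar d_i}+\frac{\nu_{22}\,h^2\,\theta_i'(u)^2\,(e^{\sigma^2(u)}-1)}{L}+o\Big(\frac1D+\frac{h^2}L\Big).$$

*If $p=1$ and $Dh^4=O(1)$, then $\Sigma_{\theta_i}=\{1+o(1)\}\nu_{02}/(L\bar d_i)$.*

The second term appears because the subject effects randomly reweight the two halves of the window. If $|\theta_i'(u)|\gtrsim1$, it forces $\Sigma_{\theta_i}^{1/2}\gtrsim(MT)^{-1/2}(n\rho)^{-1/4}$ at every admissible bandwidth. This is of larger order than $(MTn\rho)^{-2/5}$ once $n\rho\gg(MT)^{2/3}$.

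### 3.2 Optimality

Put $\mathcal I=MT\iota_\varphi$ for the loss $|\hat\varphi-\varphi(u)|$, and $\mathcal I=MTn\rho/\log n$ for the loss $\max_i|\hat\theta_i-\theta_i(u)|$.

**Theorem 3 (Lower bounds).** *Suppose that $\mathcal I\le T^{2q+1}$. There is a constant $c>0$ such that, for every estimator, some curves satisfying Assumptions 1(ii) and 2 give*

$$\mathbb P\big\{\mathrm{loss}\ge c\min(1,\mathcal I^{-q/(2q+1)})\big\}\ge c.$$

Theorem 1 holds along arbitrary sequences of curves, and so it is uniform over this class. Take $p\ge1$ and $h=\mathcal I^{-1/(2q+1)}$, where $\mathcal I\to\infty$ and $\mathcal I=o(T^{2q+1})$. For the maximum loss, Assumption 1(iv) then holds, and the minimax rate is

$$\{\log n/(MTn\rho)\}^{q/(2q+1)}.$$

For the other losses the bounds match provided $D/\log n\to\infty$ and $D^{-1}=O(s_\varphi)$.

It also follows that uniformly consistent estimation of $\theta(u)$ is possible **if and only if** $MTn\rho/\log n\to\infty$. The estimator of LSP reaches this threshold when $h\to0$ slowly enough.

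### 3.3 Dependent subject effects

A subject's effect is likely to persist over time. If it is constant in time and $M$ is fixed, neither $\mu$ nor $\sigma^2$ can be estimated consistently. The degree parameters can still be recovered from the same criterion (2).

**Assumption 3.** For each $r>0$, $\mathbb Ee^{r|\omega_m(u^s)|}$ is bounded uniformly in $m,s,T$. The joint law of the effects is otherwise arbitrary.

Let $\chi_k=(1,t_k,\dots,t_k^p)^\top$ and $e_0=(1,0,\dots,0)^\top$. Write $\tau_{ij}$ for the edge probability given the effect. Let $\hat V_{ik}$ be the posterior mean of $\sum_{j\ne i}\tau_{ij}(1-\tau_{ij})$ given $A_k$, under the fitted Gaussian model $\tilde\xi(t_k)$. Define

$$\hat W_r=\sum_kw_k^r\hat V_{ik}\chi_k\chi_k^\top,\qquad\hat\Sigma_i=e_0^\top\hat W_1^{-1}\hat W_2\hat W_1^{-1}e_0,\qquad b'=h^{p+1}+\frac1{n^2}+\frac h{n^2\rho}.$$

**Theorem 4 (Robustness).** *Let Assumptions 1 and 3 hold, and let $n\to\infty$. A maximiser of (2) exists with probability tending to one, and every maximiser satisfies*

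$$\max_i|\tilde\theta_i-\theta_i(u)|=O_p\big(b'+\sqrt{\log n/D}\big).$$

*If also $n^2\rho\to\infty$ and $\sqrt D\,b'\to0$, then $\hat\Sigma_i^{-1/2}\{\tilde\theta_i-\theta_i(u)\}\rightsquigarrow\mathcal N(0,1)$.*

The theorem allows $M=1$, and no long-run variance has to be estimated.

## 4 Discussion

The local marginal likelihood remains reliable in large, very sparse networks. Its parameters converge at three different rates and therefore call for different bandwidths. For hub trajectories, Corollary 1 favours a local linear fit.

The results are pointwise in time and assume known labels, fixed $G$ and bounded degree parameters. They concern the exact maximiser of (2), and do not cover the output of an approximate EM algorithm. We make no optimality claim for $Z$ or $\sigma^2$ when $D^{-1}$ dominates $s_\varphi$. A bias correction in the spirit of Graham (2017) may help in that regime.

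# Supplementary Material

## S1. Proofs for Section 2

This section concerns one network, with $\xi$ in a bounded set. Put $x=\mu+\omega$ and

$$\tau_e=\operatorname{logit}^{-1}(\log\rho+\eta_e+x),\quad V_e=\tau_e(1-\tau_e),\quad Y=\sum_e\tau_e,\quad V=\sum_eV_e,\quad S=\sum_eA_e.$$

The definitions give

$$V_e\asymp V/N,\qquad\lambda e^{-|x|}\lesssim V\le Y\lesssim\lambda e^x,\qquad Y/(N-Y)\asymp\rho e^x.\tag{S1}$$

Since $Y$ increases with $x$, we may write $\tau_e=P_e(Y)$ for a function $P_e$ on $[0,N]$. Let $\pi_e(s)=\mathbb P(A_e=1\mid S=s)$, which depends only on $\eta$, and let $\varpi_e=e^{\eta_e}/\sum_fe^{\eta_f}$. Define

$$\Gamma=2+\frac{S+1}\lambda+\frac\lambda{S+1}+\frac N{N-S+1}.$$

We write $O_\Gamma(y)$ for a quantity bounded by $C\Gamma^ry$, where $r$ is an absolute constant and $C$ depends on the bounded set.

Given $x$, Chernoff's bounds show that each positive or negative moment of $(S+1)/(Y+1)$ and of $(N-S+1)/(N-Y+1)$ is bounded by a constant. Hence (S1) gives $\mathbb E(\Gamma^r\mid x)\lesssim e^{r|x|}$. So **every moment of $\Gamma$ is uniformly bounded** under Assumption 3, and in particular for Gaussian effects.

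Let $E_*$ denote posterior expectation over $x$ given $A$. It depends on $A$ only through $S$, and so does $\ell-\sum_eA_e\eta_e$. Subscripts on $\ell$ denote directional derivatives. Put $v^+=|v|+\|v\|_1$ and $d^+=v^++|g|$, entrywise.

**Lemma S1.** *We have $P_e'\asymp N^{-1}$, $|P_e''|\lesssim N^{-2}$ and $P_e'(0)=\varpi_e$. For $e\ne f$,*

$$|\pi_e(s)-P_e(s)|+|\operatorname{Cov}(A_e,A_f\mid S=s)|\lesssim s/N^2.$$

*Given $S$, the degree of a node is distributed as a sum of independent Bernoulli variables.*

**Lemma S2.** *Let $\zeta=\partial_\mu\ell$. Then $\zeta=S-E_*Y=(E_*x-\mu)/\sigma^2=O_\Gamma(1)$, and $\rho\Gamma^{-2}\lesssim E_*V_e\lesssim\rho\Gamma^2$. Moreover,*

$$\ell_d=\sum_e\{A_e-\pi_e(S)\}v_e+\zeta\sum_e\varpi_ev_e+O_\Gamma(\rho\|v\|_1+|g|),\tag{S2}$$

$$-\ell_{dd'}=\sum_e(E_*V_e)v_ev_e'+O_\Gamma(\lambda\|v\|_1\|v'\|_1+\|d\|_1\|d'\|_1),\tag{S3}$$

$$\ell_{dd'd''}=O_\Gamma\big(\lambda\langle v^+v'^+v''^+\rangle+\langle d^+d'^+d''^+\rangle\big).\tag{S4}$$

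*If $\langle v\rangle=0$ and $g=(g_1,0)$, then*

$$-\ell_{dd}\gtrsim\Gamma^{-2}\|d\|_\lambda^2.\tag{S5}$$

*In particular, $\ell$ is strictly concave in $(\eta,\mu)$.*

*Proof of Lemma S1.* Differentiation gives

$$P_e'=V_e/V,\qquad P_e''=-2V_eV^{-2}(\tau_e-\bar\tau),\qquad\bar\tau=\sum_fV_f\tau_f/V.$$

Since $|\tau_e-\tau_f|\lesssim V/N$, the first claims follow.

Let $\mathsf e_s$ be the elementary symmetric polynomials in $y_e=e^{\eta_e}$, and put $R_s=\mathsf e_{s-1}/\mathsf e_s$. A superscript $e$ means that dyad $e$ is omitted, with $R_0^e=0$ and $R_N^e=\infty$. The odds of $\pi_e(s)$ are $y_eR_s^e$. Newton's inequalities and $\mathsf e_s=\mathsf e_s^e+y_e\mathsf e_{s-1}^e$ give $R_{s-1}^e\le R_s\le R_s^e$. Thus

$$\pi_e(s-1)\le\frac{y_eR_s}{1+y_eR_s}\le\pi_e(s).$$

The middle term equals $P_e(y)$ for a number $y$ common to all $e$. Summing over $e$ shows that $s-1\le y\le s$. Hence $|\pi_e(s)-P_e(s)|\lesssim1/N$, and

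$$0\le\pi_e(s)-\pi_e(s-1)\lesssim1/N.\tag{S6}$$

This argument applies to any bounded vector $\eta$, including one with a dyad omitted. The covariance equals $\pi_e(1-\pi_e)\{\pi_f^e(s-1)-\pi_f^e(s)\}$, so it is $O(s/N^2)$.

Now let $0<s<N$; the other cases are trivial. We pass from $R_s^e$ to $R_s^f$ by changing one weight from $y_f$ to $y_e$. The derivative of the log ratio with respect to that log weight is minus a difference of the form (S6). Hence $\log(R_s^e/R_s^f)=O(1/N)$.

The odds of $P_e(s)$ are $y_eR$ for some $R$. Both $\pi_e(s)$ and $P_e(s)$ sum to $s$, so $R$ lies between the smallest and the largest $R_s^e$. The two logits therefore differ by $O(1/N)$, and $|\pi_e(s)-P_e(s)|\lesssim P_e(s)/N\lesssim s/N^2$.

Finally, $\mathsf e_s$ has no zeros when all its arguments lie in the open upper half-plane. This property survives positive rescaling, identification of variables, and setting variables to one (Borcea et al., 2009). The conditional generating function of a degree therefore has only real zeros, so it factors into Bernoulli generating functions. □

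*Proof of Lemma S2.* **Step 1. Posterior moments.** The posterior density is proportional to $e^{-\Phi}$, where

$$\Phi'=Y-S+(x-\mu)/\sigma^2,\qquad\Phi''=V+\sigma^{-2}.$$

The identity $E_*\Phi'=0$ shows that the two expressions for $\zeta$ agree. We use the inequality $\operatorname{Var}_*f\le E_*(f'^2/\Phi'')$ of Brascamp and Lieb (1976). Applied to exponential tilts of the posterior, it gives, for every $\mu$,

$$E_*e^{r(x-E_*x)}\le e^{r^2\sigma^2/2}.\tag{S7}$$

The mode $x^*$ satisfies $E_*(x-x^*)^2\le\sigma^2E_*\{(x-x^*)\Phi'\}=\sigma^2$. If $x^*>\mu+\sigma^2$, then $Y(x^*)<S-1$, and (S1) gives $e^{x^*}\lesssim\Gamma^2$. If $x^*<\mu-\sigma^2$, then $Y(x^*)>S+1$, and $e^{-x^*}\lesssim\Gamma$. Hence $E_*e^{r|x|}\lesssim\Gamma^{2r}$. With (S1) and Jensen's inequality, this bounds $\zeta$ and $E_*V_e$.

Integration by parts gives $E_*(\Phi')^{2r}=(2r-1)E_*\{(\Phi')^{2r-2}\Phi''\}$ for integers $r\ge1$. By Hölder's inequality, $E_*(\Phi')^{2r}\lesssim E_*(\Phi'')^r$, and so

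$$E_*(Y-S)^{2r}=O_\Gamma(\lambda^r).\tag{S8}$$

**Step 2. The score.** We have $\ell_d=\sum_e\{A_e-E_*P_e(Y)\}v_e+O_\Gamma(|g|)$. By (S8) and Lemma S1,

$$E_*P_e(Y)=P_e(S)-P_e'(S)\zeta+O_\Gamma(\lambda/N^2)=\pi_e(S)-\varpi_e\zeta+O_\Gamma(\rho/N).$$

This proves (S2).

**Step 3. Higher derivatives.** Extend $\ell$ to all $\eta\in\mathbb R^N$. It is unchanged when a constant is moved from $\eta$ to $\mu$. At the given $\xi$ and $S$, we may therefore replace each direction by

$$v^\circ=v-\bar v,\qquad g^\circ=g+(\bar v,0),\qquad\bar v=\sum_eP_e'(S)v_e.$$

Note that $|v^\circ|\lesssim v^+$ and $|g^\circ|\lesssim\|d\|_1$.

Let $F$ be the joint log-density of $(A,x)$, differentiated in these new directions. With $\phi_\gamma$ the density of $x$,

$$F_d=\sum_e\{A_e-P_e(Y)\}v_e^\circ+g^{\circ\top}\nabla_\gamma\log\phi_\gamma(x).$$

Because $\sum_eP_e'(S)v_e^\circ=0$, the sum equals a term free of $x$ plus $O\{\|v\|_1(Y-S)^2/N\}$. All $\gamma$-derivatives of $\log\phi_\gamma$ are quadratics in $x$ with bounded coefficients. By Step 1, $F_d-E_*F_d$ therefore has posterior $L^3$ norm $O_\Gamma(\|d\|_1)$. Applying the Brascamp–Lieb inequality to the quadratic in $F_d$, and to $\sum_eV_ev_e^\circ v_e'^\circ$, also gives

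$$\operatorname{sd}_*F_d=O_\Gamma(\|v\|_1+\lambda^{-1/2}|g|),\qquad\operatorname{sd}_*F_{dd'}=O_\Gamma(\lambda^{1/2}\langle v^+v'^+\rangle+\|d\|_1\|d'\|_1).$$

Now $\ell_{dd'}=E_*F_{dd'}+\operatorname{Cov}_*(F_d,F_{d'})$. Hence

$$-\ell_{dd'}=\sum_e(E_*V_e)v_e^\circ v_e'^\circ+O_\Gamma(\|d\|_1\|d'\|_1),\tag{S9}$$

which implies (S3).

The third derivative is the sum of $E_*F_{dd'd''}$, three covariances such as $\operatorname{Cov}_*(F_{dd'},F_{d''})$, and the third joint cumulant of $F_d,F_{d'},F_{d''}$. The first is bounded using $|\partial_xV_e|\le V_e$, the covariances by the displayed standard deviations, and the cumulant by the $L^3$ norms. This proves (S4).

**Step 4. Curvature.** Use instead the equivalent direction $(\tilde v,0)$, where $\tilde v=v+g_1$. The Brascamp–Lieb inequality gives

$$-\ell_{dd}\ge E_*\Big[\sum_eV_e\tilde v_e^2-\frac{(\sum_eV_e\tilde v_e)^2}{V+\sigma^{-2}}\Big]=E_*\min_{y\in\mathbb R}\Big[\sum_eV_e(\tilde v_e-y)^2+\frac{y^2}{\sigma^2}\Big].$$

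By (S1) and $\langle v\rangle=0$, the last bracket is $\gtrsim e^{-|x|}\{\lambda\|v\|_2^2+(g_1-y)^2+y^2\}$. This proves (S5). □

*Proof of Proposition 1.* **Step 1. The parameter $\gamma$.** Given $x$, the statistics $S/\lambda$ and $S(S-1)/\lambda^2$ have means $m_1=Y/\lambda$ and $m_2=(Y^2-\sum_e\tau_e^2)/\lambda^2$. These functions of $x$ and their first derivatives are $O(e^{2|x|})$. Also $m_1'\gtrsim e^{-|x|}$, and

$$\frac{d^2m_2}{dm_1^2}=2-2\sum_eP_e'^2+4V^{-2}\sum_eV_e(\tau_e-\bar\tau)^2\ge2(1-\max_eP_e')\gtrsim1.$$

We claim that $|\int(m_1,m_2)(\phi_\gamma-\phi_{\gamma'})|\gtrsim|\gamma-\gamma'|$. Suppose that the ratio tends to zero along some sequence of $(n,\rho,\eta,\gamma,\gamma')$. By the Arzelà–Ascoli theorem, we may assume that $m_1$ and $m_2$ converge locally uniformly. In the limit, $m_1$ is strictly increasing and $m_2$ is a strictly convex function of $m_1$.

We may also assume that $(\phi_\gamma-\phi_{\gamma'})/|\gamma-\gamma'|$ converges to a function $\delta$. It is a multiple of a difference of distinct normal densities, or a nonzero directional derivative of one. In both cases it has the sign of a nonzero polynomial of degree at most two. Hence some linear combination of $1,m_1,m_2$ has the same sign as $\delta$ almost everywhere. But dominated convergence shows that $\delta$ is orthogonal to $1,m_1,m_2$. This contradiction proves the claim.

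Both statistics have bounded second moments. By the Cauchy–Schwarz inequality, the difference of their means is at most a constant times the Hellinger distance. This gives the Kullback–Leibler bound. Letting $\gamma'\to\gamma$ gives $I_\xi((0,g),(0,g))\gtrsim|g|^2$.

**Step 2. The full parameter.** Given $S=1$, the single edge has law $\varpi$. This identifies $\eta$, and Step 1 then identifies $\gamma$. Moreover, $Z_{ll'}$ is the average of $\Theta$ over its block, and

$$(n-2)\theta_i=\sum_{j\ne i}(\Theta_{ij}-Z_{c_ic_j}).\tag{S10}$$

The upper bound on $I_\xi$ follows from (S3). For the lower bound, start from

$$I_\xi(d,d)\ge\mathbb E\operatorname{Var}\Big(\sum_eA_ev_e\,\Big|\,S\Big).$$

By (S2), the right side equals $I_\xi((v,0),(v,0))-O(\|v\|_1^2)$. By (S5), this is $\gtrsim\lambda\|v\|_2^2$ when $\lambda$ exceeds a large constant. For smaller $\lambda$, the event $S=1$ has probability bounded below and yields the same bound, since $\varpi_e\asymp1/N$. Finally, the triangle inequality and Step 1 give $|g|\lesssim I_\xi(d,d)^{1/2}+\lambda^{1/2}\|v\|_2\lesssim I_\xi(d,d)^{1/2}$. □

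## S2. Proofs for Section 3

### S2.1 Definitions

Let $\xi_k=(\eta_k,\gamma_k)$ be the true parameter of network $k$, and let $\deg_{ik}$ be the degree of node $i$ in it. Write $\mathcal S=(S_k)_k$. The Hessian of $\mathcal L$ at a fixed point depends on the data only through $\mathcal S$.

Let $\mathbb X$ be the space of polynomial directions $d=(v,g)$ with values in $\mathcal V\times\mathbb R^2$. Let $\mathbb X_0$ be the subspace with zero variance component. We identify polynomials with their coefficients, so that $v_e\in\mathbb R^{p+1}$.

Write $v_{ij}=\theta_i(v)+\theta_j(v)+Z_{c_ic_j}(v)$ as in (1). Every block has $\gtrsim N$ dyads, so (S10) gives, for $r=1,2$,

$$|Z_{ll'}(v)|\lesssim\|v\|_1,\qquad n^{-1}\sum_j|\theta_j(v)|^r+\langle|v-\theta_i(v)|^r\rangle_i\lesssim\|v\|_r^r.\tag{S11}$$

Let $(\mathbf s_i)_e=(n/2)\mathbb 1(i\in e)-1$, and let $\mathbf b_{ll'}$ be the centred indicator of a block. Then $\|\mathbf s_i\|_1\asymp1$, $\|\mathbf s_i\|_2^2\asymp n$, and

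$$\langle f\mathbf s_i\rangle=\langle f\rangle_i-\langle f\rangle,\qquad v=\frac2n\sum_i\theta_i(v)\mathbf s_i+\sum_{l\le l'}Z_{ll'}(v)\mathbf b_{ll'}.$$

Let $\mathcal T_i$ consist of the directions $(t^j\mathbf s_i,0)$ and $(t^j\mathbf b_{ll'},0)$, for all $j\le p$ and all blocks. For a linear functional $R$, put

$$R_i=\lambda^{-1}\max_{\mathcal T_i}|R|,\qquad\bar R=\Big(n^{-1}\sum_iR_i^2\Big)^{1/2},\qquad R_\gamma=\max_{|g|\le1}|R(0,g)|.$$

The expansion of $v$ gives

$$|R(d)|\lesssim\frac\lambda n\sum_iR_i\{|\theta_i(v)|+\|v\|_1\}+R_\gamma|g|\lesssim\lambda\bar R\|v\|_2+R_\gamma|g|.\tag{S12}$$

Call a symmetric bilinear form $H$ *regular* if $H(d,d)\gtrsim\|d\|_\lambda^2$ and

$$H(d,d')=\lambda\langle v^\top\Omega v'\rangle+O(\lambda\|v\|_1\|v'\|_1+\|d\|_1\|d'\|_1),\qquad\Omega_e\asymp I.\tag{S13}$$

Riemann sums give $w_k\lesssim1/L$ and $\sum_kw_k^r\chi_k\chi_k^\top\asymp L^{1-r}I$ for $r=1,2$. Fix $r_0$ exceeding by one all the finitely many exponents of $\Gamma$ used below. Let $\mathcal G$ be the event

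$$\sum_kw_k\Gamma_k^{r_0}\le C_0,\qquad\sum_kw_k\mathbb 1(0<S_k<N)\chi_k\chi_k^\top\ge I/C_0.$$

Under Assumption 3, $\liminf\mathbb P(\mathcal G)\to1$ as $C_0\to\infty$. Indeed, Markov's inequality handles the first condition. It also shows that, for large $\kappa$, networks with $|\omega_k|>\kappa$ have small total weight with high probability. For each remaining network, $0<S_k<N$ has conditional probability bounded below: ask for an edge in one half of the dyads and a non-edge in the other. Chebyshev's inequality, given the effects, then yields the second condition.

It therefore suffices to work on $\mathcal G$, with constants depending on $C_0$. On $\mathcal G$, networks with $\Gamma_k>\kappa$ have weight at most $C_0/\kappa$, so

$$\sum_kw_k^r\Gamma_k^{-2}\chi_k\chi_k^\top\gtrsim L^{1-r}I,\qquad r=1,2.\tag{S14}$$

By Lemma S2, at any bounded polynomial, $-\nabla^2\mathcal L$ then satisfies (S13) on $\mathbb X$ and is regular on $\mathbb X_0$. Here $\Omega_e=\rho^{-1}\sum_kw_k(E_{*k}V_e)\chi_k\chi_k^\top$, where $E_{*k}$ is the posterior expectation for network $k$.

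### S2.2 Preliminary lemmas

Lemma S3 holds on $\mathbb X$ and on any subspace obtained by setting components of $g$ to zero.

**Lemma S3.** *Let $H$ be regular.*

*(a) If $H(d,\cdot)=R$, then*

$$\|v\|_2\lesssim\bar R+R_\gamma/\lambda,\qquad|g|\lesssim\bar R+R_\gamma,\qquad|\theta_i(v)|\lesssim R_i+\bar R+R_\gamma/\lambda.$$

*(b) Let $a=(a_v,a_g)=H^{-1}\varphi$. For $\varphi=\theta_i$,*

$$a=(\lambda^{-1}\mathbf s_i\langle\Omega\rangle_i^{-1}e_0,\,0)+a',\qquad\|a'\|_\infty\lesssim1/\lambda.$$

*For a contrast, $\|a\|_\infty\lesssim1/\lambda$. If $|\varphi(d)|\lesssim\|d\|_1$, as for a global target, then $\|a_v\|_\infty\lesssim1/\lambda$ and $|a_g|\lesssim1$. On $\mathbb X$, every target has $\|a\|_\lambda^2\asymp Ls_\varphi^2$.*

*(c) Let $\mathcal G$ hold, and let $H=-\nabla^2\mathcal L(\xi^*)$ and $R=\nabla\mathcal L(\xi^*)$ for a bounded $\xi^*$. There is a constant $\epsilon_0>0$ such that every stationary point $\xi^*+d$ with $\|d\|_\infty\le\epsilon_0$ obeys the bounds in (a). Such a point exists if $\max_iR_i+R_\gamma$ is below a sufficiently small constant.*

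Define the conditionally centred score

$$U^c(d)=\sum_kw_k\sum_e\{A_{k,e}-\mathbb E(A_{k,e}\mid S_k)\}v_e(t_k).$$

**Lemma S4.** *Under Assumptions 1 and 3, $\mathbb E\{U^c(d)^2\mid\mathcal S\}\lesssim\lambda\|v\|_2^2/L$ on $\mathcal G$, for every $\mathcal S$-measurable $d$. Moreover, $U_i^c+\bar U^c=O_p(D^{-1/2})$ for each $i$, and $\max_iU_i^c=O_p(\sqrt{\log n/D})$.*

**Lemma S5.** *Let Assumptions 1 and 3 hold, and let $n\to\infty$. With probability tending to one, (2) has a maximiser. Every maximiser satisfies $\tilde\mu=O_p(1)$ and $\|\tilde\eta-\eta^0\|_\infty=O_p(b'+\sqrt{\log n/D})$.*

*Proof of Lemma S3.* (a) Test the equation against $d$ and use (S12). This gives $\|v\|_2\lesssim\bar R+R_\gamma$. Testing against $(0,g)$ gives $|g|\lesssim R_\gamma+\|v\|_1$. Testing against $(v,0)$ gives $\|v\|_2\lesssim\bar R+|g|/\lambda$. The first two bounds follow. The third follows from

$$H(d,(\mathbf s_i\alpha,0))=\lambda\alpha^\top\langle\Omega\rangle_i\theta_i(v)+O\{|\alpha|(\lambda\|v\|_1+|g|)\},\qquad\alpha\in\mathbb R^{p+1},\tag{S15}$$

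which is a consequence of (S11) and (S13).

(b) By (S15), $|H(a',d)|\lesssim\|v\|_1+|g|/\lambda$. A contrast obeys the same bound. Part (a) now gives all the maximum-norm bounds.

A regular form is equivalent to $\|\cdot\|_\lambda^2$, so $\|a\|_\lambda\asymp\sup_d|\varphi(d)|/\|d\|_\lambda$. By (S11), this is at most of order $(n/\lambda)^{1/2}$, $\lambda^{-1/2}$ and $1$ for the three types. The directions $\mathbf s_i$, $\mathbf b_{ll'}$ and $(0,g)$ attain these orders.

(c) Stationarity means that $H(d,\cdot)=R+Q$, where $Q=\nabla\mathcal L(\xi^*+d)-R+H(d,\cdot)$. By (S4) and (S11),

$$Q_i\lesssim|\theta_i(v)|^2+\|v\|_2^2+|g|^2/\lambda,\qquad Q_\gamma\lesssim\|v\|_2^2+|g|^2.$$

Hence $\bar Q+Q_\gamma/\lambda\lesssim\epsilon_0(\|v\|_2+|g|/\lambda)$. Apply (a) to $R+Q$. For small $\epsilon_0$ the remainder can be absorbed, first in the bound for $\|v\|_2+|g|/\lambda$ and then in those for $|g|$ and $|\theta_i(v)|$.

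The map $d\mapsto H^{-1}(R+Q)$ sends the ball $\|d\|_\infty\le\epsilon_0$ into the ball of radius $C(\max_iR_i+R_\gamma+\epsilon_0^2)$. Brouwer's theorem gives existence. □

For later use, every $a$ in part (b) satisfies $\lambda a_v^+\lesssim\mathbf s_i^+$, where $i$ is arbitrary unless $\varphi=\theta_i$. Therefore (S4) gives

$$|Q(a)|\lesssim|\theta_i(v)|^2+\|v\|_2^2+\|a\|_1|g|^2.\tag{S16}$$

*Proof of Lemma S4.* Given $\mathcal S$ and the effects, the networks are independent, with laws free of the effects. They therefore have the same independent laws given $\mathcal S$ alone. Lemma S1 gives $\operatorname{Var}(\sum_eA_ev_e\mid S)\lesssim S\|v\|_2^2$. This proves the first claim, and the second follows because $n/(\lambda L)\asymp1/D$.

For the last claim, note that

$$\lambda^{-1}U^c(t^j\mathbf s_i,0)=\frac n{2\lambda}\sum_kw_kt_k^j\{\deg_{ik}-\mathbb E(\deg_{ik}\mid S_k)\}.$$

By Lemma S1, this is conditionally distributed as a sum of independent centred variables bounded by $C/D$. On $\mathcal G$, its variance is $O(1/D)$. Bernstein's inequality and a union bound finish the proof. □

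*Proof of Lemma S5.* Work on $\mathcal G$ and fix any admissible variance polynomial. All bounds below are uniform in this choice.

**Step 1. The level is bounded.** Keep $\eta=\eta^0$. For $\kappa>1$ and $0<\epsilon<1/4$, we claim that there is $\mu_0$ such that, for a single network,

$$\operatorname{sign}(\mu)\zeta\le\epsilon-\tfrac12\mathbb 1(0<S<N)\qquad\text{if }\Gamma\le\kappa,\ |\mu|\ge\mu_0.\tag{S17}$$

We may assume that $\operatorname{sign}(\mu)\zeta>-1/2$.

If $\mu\le-\mu_0$, then $E_*x\le\mu+\overline\sigma^2/2$. By (S1) and (S7), $E_*Y\lesssim\lambda e^\mu\le\kappa e^\mu(S+1)$. For large $\mu_0$, this gives $\zeta\ge S-\epsilon(S+1)$, and hence (S17).

If $\mu\ge\mu_0$, then $E_*x\ge\mu-\overline\sigma^2/2$, so $E_*Y\gtrsim\lambda\min(e^\mu,1/\rho)$. But $E_*Y<S+1\le\kappa\lambda$. For large $\mu_0$, this forces $\rho\gtrsim1/\kappa$. Consequently

$$E_*(N-Y)\lesssim Ne^{-\mu}/\rho\lesssim\kappa^2e^{-\mu}(N-S+1).$$

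Thus $-\zeta\ge N-S-\epsilon(N-S+1)$, which again gives (S17).

For the networks not covered by (S17), concavity gives $\mu\zeta\le\mu\,\zeta|_{\mu=0}=O_\Gamma(|\mu|)$. For a polynomial $\mu$, it follows that

$$\sum_kw_k\mu(t_k)\zeta_k\le C\mu_0+C(\epsilon+\kappa^{-1})|\mu|-\tfrac12\sum_kw_k\mathbb 1(0<S_k<N)|\mu(t_k)|.$$

The last sum is $\gtrsim|\mu|$ on $\mathcal G$. Choose $\epsilon$ and $1/\kappa$ small. The left side, which is the radial derivative of the criterion, is then negative outside a fixed ball. So the maximiser $\mu^*$ is bounded. Call the resulting parameter $\xi^*$. It satisfies

$$\sum_kw_k\zeta_k^*\chi_k=0.\tag{S18}$$

**Step 2. The score at $\xi^*$.** Let $R=\nabla\mathcal L(\xi^*)$ on $\mathbb X_0$, so that $R_\gamma=0$. By (S3), replacing $\eta^0(t_k)$ with $\eta_k$ changes $R(v,0)$ by $O(h^{p+1}\lambda\|v\|_1)$. After this replacement, (S2) expresses the score as

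$$U^c(v,0)+\sum_kw_k\zeta_k\sum_e\varpi_e(\eta_k)v_e(t_k)+O(\rho\|v\|_1).$$

Here $\zeta_k=\zeta_k^*+O_\Gamma(h)$ by (S3), and $\varpi_e(\eta_k)=\varpi_e(\eta(u))+O(h/N)$. By (S18), the middle term is therefore $O(h\|v\|_1)$. Hence

$$|(R-U^c)(d)|\lesssim b'\lambda\|v\|_1.\tag{S19}$$

**Step 3. Conclusion.** Since $b'\to0$, Lemmas S3(c) and S4 give a stationary point $\xi^*+d$ on $\mathbb X_0$ with

$$\|v\|_\infty=O_p(b'+\sqrt{\log n/D}),\qquad|\theta_i(v)|+\|v\|_2+|g|=O_p(b'+D^{-1/2}).\tag{S20}$$

By strict concavity, it is the unique maximiser for the chosen variance polynomial. The bounds hold simultaneously for all such polynomials, because $U^c$ does not depend on them. These polynomials form a compact set, so the overall maximum is attained. □

### S2.3 Proof of Theorem 1: Consistency

**Step 1. Localisation.** We show that $\hat d=\tilde\xi-\xi^0$ satisfies $\|\hat d\|_\infty=o_p(1)$. Passing to subsequences, we may assume that either $n\to\infty$, or $n$ and the labels are constant.

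If $n\to\infty$, Lemma S5 gives $\|\tilde\eta-\eta^0\|_\infty=o_p(1)$ and $\tilde\gamma=O_p(1)$. Put

$$\Lambda(\gamma)=\sum_kw_k[\ell\{\eta_k,\gamma(t_k);A_k\}-\ell(\xi_k;A_k)].$$

By (S2) and (S3), $\ell_{(0,g)}=O_\Gamma(|g|)$ and $\ell_{(v,0)(0,g)}=O_\Gamma(\|v\|_1|g|)$. So $\mathcal L(\tilde\eta,\tilde\gamma)\ge\mathcal L(\tilde\eta,\gamma^0)$ implies $\Lambda(\tilde\gamma)\ge-o_p(1)$.

The brackets in $\Lambda$ are independent. On bounded sets they are $O_\Gamma(1)$, as are their gradients in $\gamma$. Chebyshev's inequality and a finite net give $\Lambda-\mathbb E\Lambda=o_p(1)$ uniformly on such sets. By Proposition 1, $\mathbb E\Lambda(\gamma)\le-c|\gamma-\gamma^0|^2+o(1)$. Thus $\tilde\gamma-\gamma^0=o_p(1)$.

Now let $n$ be constant. We always have $\ell\le0$. For each $e$, the empty graph has $\ell\le C-\max(\Theta_e,0)$ and the complete graph has $\ell\le C-\max(-\Theta_e,0)$. Both graphs have true probability bounded below. Apply the law of large numbers uniformly over the unit sphere of coefficients of $\Theta_e(t)$. With probability tending to one, it gives $\mathcal L(\xi)\le C-c\|\Theta\|_\infty$ for all admissible $\xi$.

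Since $\mathcal L(\xi^0)\ge-C$, maximisers exist and lie in a fixed compact set. The uniform law of large numbers on that set gives $\sum_kw_k\mathrm{KL}(\mathbb P_{\xi_k},\mathbb P_{\tilde\xi(t_k)})=o_p(1)$. Identifiability and compactness give $\sum_kw_k\|\tilde\xi(t_k)-\xi_k\|_\infty^2=o_p(1)$, and hence $\|\hat d\|_\infty=o_p(1)$.

In both cases the variance constraint is inactive with probability tending to one, and $\tilde\xi$ is then stationary on $\mathbb X$.

**Step 2. Control of the Hessian.** Put $H=-\nabla^2\mathcal L(\xi^0)$. By Lemma S2, $J=\mathbb EH$ satisfies (S13). By (S4),

$$J(d,d)=\sum_kw_kI_{\xi_k}\{d(t_k),d(t_k)\}+O(h\|d\|_\lambda^2).$$

So $J$ is regular by Proposition 1.

Let $a=J^{-1}\varphi$ and $X=(J-H)(a,\cdot)$. By (S3) and Lemma S3(b), $\ell_{ad}=O_\Gamma(1)$ for $d\in\mathcal T_j$. The only exception is $\varphi=\theta_j$, where it is $O_\Gamma(n)$. Also $\ell_{a(0,g)}=O_\Gamma(\|a\|_1|g|)$. Since $X$ is a centred weighted sum of independent terms, (S12) gives, uniformly in $d$,

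$$|X(d)|\le O_p(L^{-1/2})\{|\theta_i(v)|+\|v\|_2+\|a\|_1|g|\}\le O_p(L^{-1/2})\|a\|_\lambda\|d\|_\lambda.\tag{S21}$$

The term $|\theta_i(v)|$ is present only for $\varphi=\theta_i$.

The same argument covers unit linear functionals of the $p+1$ variance coefficients, for which $\|a\|_\lambda\asymp1$. Their images under $J^{-1}$ span the $J$-orthogonal complement of $\mathbb X_0$. Uniformly over $a$ in this complement and $d_0\in\mathbb X_0$, we obtain

$$H(d_0+a,d_0+a)=H(d_0,d_0)+J(a,a)+o_p(1)\|a\|_\lambda(\|d_0\|_\lambda+\|a\|_\lambda).$$

Thus $H$ is regular on all of $\mathbb X$, on $\mathcal G$ minus an $\mathcal S$-measurable event of vanishing probability.

**Step 3. Control of the score.** Write $U(d)=\sum_kw_k\{\Xi_k(d)+\Delta_k(d)\}$, where

$$\Xi_k(d)=\ell_{d(t_k)}(\xi_k;A_k),\qquad\Delta_k(d)=\ell_{d(t_k)}\{\xi^0(t_k);A_k\}-\Xi_k(d).$$

The term $\Delta_k$ depends only on $S_k$. Put $[d]=\lambda\|v\|_1+|g|$. By (S3), $\Delta_k(d)=O_\Gamma(h^{p+1}[d])$. We claim that, uniformly in $d$,

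$$\Big|\sum_kw_k\Delta_k(d)\Big|\le O_p(b)[d],\qquad\Big|\sum_kw_k\mathbb E\Delta_k(d)\Big|\lesssim h^q[d].\tag{S22}$$

Only $p=0$ needs further proof. Let $\dot\xi$ be the derivative of the true curve at $u$. By (S3) and (S4),

$$\Delta_k(d)=-ht_k\ell_{d\dot\xi}\{\xi(u);S_k\}+O_\Gamma(h^2[d]).\tag{S23}$$

By (S2), the score of the law of $S$ in a direction $d'$ is $\mathbb E(\ell_{d'}\mid S)=O_\Gamma(\|d'\|_1)$. The mean of a fixed $O_\Gamma(1)$ function of $S$ therefore changes by $O(h)$ across the window. Since $\sum_kw_kt_k=0$, the second bound in (S22) follows.

For directions $(0,g)$, the first bound now follows from Chebyshev's inequality. For directions $(v,0)$, repeat the calculation of (S9), recentring only $\dot\xi$:

$$-\ell_{(v,0)\dot\xi}=\sum_ev_e\{\dot\eta_e^\circ E_*V_e+\operatorname{Cov}_*(\tau_e,F_{\dot\xi})\}=\rho\sum_ev_e\{\dot\eta_e\Psi_1(\eta_e,S)+\Psi_2(\eta_e,S)\}.$$

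The functions $\Psi_j(y,S)$ are obtained by replacing $\eta_e$ with a scalar $y$ in $\tau_e$ and $V_e$, keeping the posterior and $F_{\dot\xi}$ fixed. They and their $y$-derivatives are $O_\Gamma(1)$ on bounded intervals. The inequality $\sup|f|\lesssim\int(|f|+|f'|)$ then gives

$$\mathbb E\sup_y\Big|\sum_kw_kt_k\{\Psi_j(y,S_k)-\mathbb E\Psi_j(y,S_k)\}\Big|\lesssim L^{-1/2}.$$

This completes the proof of (S22).

Put $U^s=U-U^c=\sum_kw_k\{\mathbb E(\Xi_k\mid S_k)+\Delta_k\}$. The variables $\mathbb E\{\Xi_k(d)\mid S_k\}$ are independent, centred and $O_\Gamma(\|d\|_1)$. Therefore

$$U_i^s+\bar U^s=O_p(b+\lambda^{-1}L^{-1/2}),\qquad U_\gamma^s=O_p(b+L^{-1/2}),\qquad\max_iU_i^s=O_p(b+D^{-1/2}).\tag{S24}$$

The last bound uses (S22), a sum of second moments over $i$, and $n/(\lambda^2L)\lesssim1/D$.

**Step 4. Rates.** By Lemmas S3(c) and S4 and by (S24), $\hat d=(\hat v,\hat g)$ satisfies the asserted bound on the maximum over nodes. It also satisfies

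$$|\theta_i(\hat v)|+\|\hat v\|_2=O_p(b+D^{-1/2}),\qquad|\hat g|=O_p(b+D^{-1/2}+L^{-1/2}).$$

Let $\hat a=H^{-1}\varphi$, which is $\mathcal S$-measurable. Stationarity gives

$$\tilde\varphi-\varphi(u)=U(a)+U^c(\hat a-a)+U^s(\hat a-a)+Q(\hat a).$$

We bound the last three terms, using $\|a\|_1+\|\hat a\|_1\lesssim\min(1,L^{1/2}s_\varphi)$.

- Since $H(\hat a-a,\cdot)=X$, (S21) gives $\|\hat a-a\|_\lambda=O_p(s_\varphi)$. By Lemma S4, $U^c(\hat a-a)=O_p(L^{-1/2}s_\varphi)$.
- By symmetry of $H$, $U^s(\hat a-a)=X(H^{-1}U^s)$. This is $O_p\{L^{-1/2}(b+s_\varphi)\}$ by (S21), (S24) and Lemma S3(a).
- By (S16), $Q(\hat a)=O_p(b^2+D^{-1}+L^{-1/2}s_\varphi)$.

Consequently,

$$\tilde\varphi-\varphi(u)=U(a)+O_p\{L^{-1/2}(s_\varphi+b)+b^2+D^{-1}\}.\tag{S25}$$

Finally, $[a]\lesssim1$, and Proposition 1 gives

$$\sum_kw_k^2\operatorname{Var}\Xi_k(a)\asymp\|a\|_\lambda^2/L\asymp s_\varphi^2.\tag{S26}$$

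With (S22), this shows that $U(a)=O_p(s_\varphi+b)$. □

### S2.4 Proof of Theorem 2: Asymptotic normality

Abbreviate $\Xi_k=\Xi_k(a)$ and $\Delta_k=\Delta_k(a)=O_\Gamma(h^{p+1})$. The bound on $B_\varphi$ and the upper bound on $\Sigma_\varphi$ follow from (S22) and (S26).

For the lower bound we argue along subsequences. If $\varphi$ is global or $\lambda$ is bounded, then $Ls_\varphi^2\gtrsim1$. The $\Delta_k$ have total variance $O(h^2/L)=o(s_\varphi^2)$, and (S26) applies. Otherwise $\lambda\to\infty$ and $\mathbb E(\Xi_k\mid S_k)=O_\Gamma(1/\lambda)$. In that case,

$$\Sigma_\varphi\ge\sum_kw_k^2\,\mathbb E\operatorname{Var}(\Xi_k\mid S_k)\ge cs_\varphi^2-C/(L\lambda^2)\gtrsim s_\varphi^2.$$

Under the conditions of the theorem, the remainder in (S25) is therefore $o_p(\Sigma_\varphi^{1/2})$.

It remains to check Lyapunov's condition. Let $x_k$ be the realised value of $x$, and let $a_e$ be the entries of $a_v(t_k)$. Then

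$$\Xi_k=\sum_e\{A_{k,e}-\tau_e(x_k)\}a_e+\sum_e\{\tau_e(x_k)-E_*\tau_e\}a_e+O_\Gamma(|a_g|).$$

Given $x_k$, the first sum has independent centred terms. By Lemma S1, the second is at most $C\|a_v\|_1\{|Y(x_k)-S_k|+E_*|Y-S_k|\}$ in absolute value. Using (S8) and $\|a_v\|_\infty\lesssim Ls_\varphi^2$, we obtain

$$\mathbb E\Xi_k^4\lesssim\|a\|_\lambda^4+\|a\|_\lambda^2\|a_v\|_\infty^2\lesssim L^2s_\varphi^4+L^3s_\varphi^6.$$

Since $h^{p+1}L^{-1/2}\lesssim b$,

$$\Sigma_\varphi^{-2}\sum_kw_k^4\,\mathbb E(\Xi_k+\Delta_k-\mathbb E\Delta_k)^4\lesssim L^{-1}+s_\varphi^2+L^{-1}b^4\Sigma_\varphi^{-2}\to0.$$

Lyapunov's theorem gives the limit. The Cramér–Wold device gives the joint statement. □

*Proof of Corollary 1.* We first record an approximation. Let $E_*$ be computed for network $k$ at a bounded parameter with $\|\eta-\eta_k\|_\infty\le\epsilon\le1$. By (S8), $E_*|\tau_e-P_e(S_k)|=O_\Gamma(\rho\lambda^{-1/2})$. Replacing $\eta$ by $\eta_k$ changes the logit of $P_e(S_k)$ by at most $2\epsilon$. With $\pi_{k,e}=\mathbb E(A_{k,e}\mid S_k)$, Lemma S1 therefore gives

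$$\begin{aligned}E_*V_e&=\pi_{k,e}(1-\pi_{k,e})+O_\Gamma\{\rho(\epsilon+\lambda^{-1/2})\},\\ \sum_{j\ne i}E_*V_{ij}&=\operatorname{Var}(\deg_{ik}\mid S_k)+O_\Gamma\{n\rho(\epsilon+\lambda^{-1/2})\}.\end{aligned}\tag{S27}$$

Now decompose

$$\Sigma_{\theta_i}=\operatorname{Var}U^c(a)+\sum_kw_k^2\operatorname{Var}\{\Delta_k+O_\Gamma(1/\lambda)\}.$$

As $\rho\to0$ and $\lambda\to\infty$, both $\sum_{j\ne i}E_*V_{ij}$ at $\xi^0(t_k)$ and $\operatorname{Var}(\deg_{ik}\mid S_k)$ have mean $\bar d_i\{1+o(1)\}$. The component $a'$ in Lemma S3(b) contributes variance $O\{1/(\lambda L)\}=o(1/D)$. Riemann sums and the symmetry of $K$ then give $\operatorname{Var}U^c(a)\sim\nu_{02}/(L\bar d_i)$ for $p\le1$. For $p=1$, the remaining sum is $O\{(h^4+\lambda^{-2})/L\}=o(1/D)$.

For $p=0$, insert the approximations

$$E_*V_e=S\varpi_e+O_\Gamma\{\rho(\rho+\lambda^{-1/2})\},\qquad P_e'(S)=\varpi_e+O_\Gamma(\rho/N)$$

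into (S9). This gives $-\ell_{a\dot\xi}=c_TS/\lambda+o(1)O_\Gamma(1)$, with $c_T$ bounded and nonrandom. Since $J(a,\dot\xi)=\theta_i'(u)$, we have $c_T=\theta_i'(u)\lambda/\mathbb ES_k+o(1)$. By (S23),

$$\Delta_k=ht_k\theta_i'(u)S_k/\mathbb ES_k+o(h)\quad\text{in }L^2.$$

Also $S_k/\mathbb ES_k=e^{\omega_k-\sigma^2(u)/2}+o(1)$ in $L^2$, uniformly in $k$. Since $L\sum_kw_k^2t_k^2\to\nu_{22}$, the formula follows. □

### S2.5 Proof of Theorem 3: Lower bounds

Start from the constant curves $\theta=0$, $Z_{ll'}=\log\rho$ and $\sigma^2=(\underline\sigma^2+\overline\sigma^2)/2$. Put $h_0=\min(1,\mathcal I^{-1/(2q+1)})\ge1/T$. Take a smooth function $\psi$ supported on $[-1,1]$ with $\psi(0)=1$, and perturb the curves by

$$\epsilon h_0^q\,\psi\{(\cdot-u)/h_0\}\,d.$$

For a degree target, $d$ adds $1$ to $\theta_i$ and subtracts $1$ from another node of the same community. For a contrast, $d=(\mathbf b_{l_1l_2},0)$. For a global target, $d$ is the unit direction in $\mu$ or $\sigma^2$.

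For small $\epsilon$, the perturbed curves are admissible, and the target moves by $\epsilon h_0^q$. In each case $\|d\|_\lambda^2\lesssim\iota_\varphi$. Only $O(MTh_0)$ networks are affected. By Taylor's formula and (S3), the total Kullback–Leibler divergence is at most $C\epsilon^2MT\iota_\varphi h_0^{2q+1}$.

For a single target this is at most $C\epsilon^2$, and Le Cam's two-point bound applies. For the maximum loss, use at least $n/3$ disjoint within-community pairs. The resulting alternatives are $\epsilon h_0^q$-separated, and each has divergence at most $C\epsilon^2\log n$ from the base point. Fano's inequality applies for large $n$, and the two-point bound applies for bounded $n$ (Tsybakov, 2009, Theorems 2.2 and 2.5). □

### S2.6 Proof of Theorem 4: Robustness

The first assertion follows from Lemma S5 and (S10). For the second, take $\xi^*$, $R$ and $d=(v,g)$ from the proof of that lemma, at the fitted variance polynomial. Put $H^*=-\nabla^2\mathcal L(\xi^*)$. Since $b'=o(D^{-1/2})$, (S20) gives $|\theta_i(v)|+\|v\|_2+|g|=O_p(D^{-1/2})$.

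The fitted variance need not be $\mathcal S$-measurable, so we introduce a second form. Let $H^0$ be $-\nabla^2\mathcal L$ at $(\eta^0,0,\overline\sigma^2)$, restricted to directions with $g=0$. It is $\mathcal S$-measurable and regular on $\mathcal G$. Put $a=(H^0)^{-1}\varphi$ for $\varphi=\theta_i$.

Apply (S3) to the component $(0,g)$, and (S4) along the segment joining the two values of $\gamma$. This gives

$$|H^*(d,a)-H^0((v,0),a)|\lesssim|g|\|a\|_1+\langle v^+a_v^+\rangle=O_p(\lambda^{-1}D^{-1/2}).$$

Now $H^0((v,0),a)=\tilde\theta_i-\theta_i(u)$, while stationarity gives $H^*(d,a)=R(a)+Q(a)$. By (S16), (S19) and $\lambda\to\infty$,

$$\tilde\theta_i-\theta_i(u)=U^c(a)+o_p(D^{-1/2}).$$

By Lemmas S3(b) and S4, $U^c(a')=O_p\{(\lambda L)^{-1/2}\}=o_p(D^{-1/2})$. Put $W=(n-1)\rho\langle\Omega\rangle_i$, where $\Omega$ belongs to $H^0$. Then

$$\tilde\theta_i-\theta_i(u)=e_0^\top W^{-1}\sum_kw_k\chi_k\{\deg_{ik}-\mathbb E(\deg_{ik}\mid S_k)\}+o_p(D^{-1/2}).$$

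By (S14) and Lemma S2, $\hat W_r\asymp n\rho L^{1-r}I$. By (S27),

$$W=\hat W_1+o_p(n\rho),\qquad\sum_kw_k^2\operatorname{Var}(\deg_{ik}\mid S_k)\chi_k\chi_k^\top=\hat W_2+o_p(n\rho/L).$$

The conditional variance of the leading term is therefore $\hat\Sigma_i\{1+o_p(1)\}$, which has order $1/D$. Given $\mathcal S$, Lemma S1 shows that this term is distributed as a sum of independent centred variables bounded by $C/D=o(D^{-1/2})$. The Lindeberg–Feller theorem, applied conditionally, and Slutsky's lemma complete the proof. □
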